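\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\chr}[1]{\mathbf{1}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\RandSearch}{\textsc{RandSearch}}

\begin{document}
\title{Beyond One Half in Two Rounds\\
Distributed Submodular Maximization under a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barbosa, Ene, Nguyen and Ward showed that a random partition of the data
yields a two-round $1/4$-approximation for maximizing a monotone submodular
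function under a matroid constraint. We give a polynomial-time algorithm in
the same model with ratio $0.5075-\eps$. It works for every matroid of rank
$k$, places each element on a single machine, and sends $O(k/\eps^4)$
elements per machine in expectation. The ratio is within $0.0075$ of the best
possible: no two-round algorithm of this kind with sublinear communication
and subexponentially many value queries achieves $0.515$, even for partition
matroids and even if it duplicates the data. In two rounds, matroid
constraints are therefore strictly harder than cardinality constraints.
\end{abstract}

\section{Introduction}
Let $f:2^V\to\mathbb{R}_{\ge0}$ be a monotone submodular function and let
$(V,\I)$ be a matroid. We study the problem
\[ \max f(A)\text{ subject to }A\in\I. \]
It models, for instance, summarizing a collection with a quota for each topic,
or placing sensors that each operate in one of several modes. On one machine
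the optimal ratio with polynomially many value queries is $1-1/e$
\cite{CCPV11,NW78}.

When the data does not fit on one machine, the simplest approach is to split
it at random, let each machine select a few of its elements, and solve the
problem on the union of the selections. The machines communicate only once
after receiving their data. For a cardinality constraint, this approach has
been known since 2015 to give a ratio above $1/2$. For matroids, the known
guarantees are well below $1/2$.

How much must a two-round algorithm lose under a matroid constraint? We answer
this question up to an additive $0.0075$: the optimal ratio lies between
$0.5075$ and $0.515$.

\subsection{Background and Related Work}
Mirzasoleiman et al.~\cite{MKSK13} proposed running the greedy algorithm on
each machine and again on the union of the results. Barbosa et
al.~\cite{BENW15} analyzed this scheme under a random partition. Their main
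theorem gives the ratio $\alpha\beta/(\alpha+\beta)$, where $\alpha$ and
$\beta$ are the ratios of the algorithms used in the two rounds. For a matroid
this is $1/4$ with greedy in both rounds, and about $0.279$ with continuous
greedy in the second. Even $\alpha=\beta=1-1/e$ would give only about $0.316$.
The same authors later obtained $1-1/e-\eps$ in $O(1/\eps)$ rounds
\cite{BENW16}.

For a cardinality constraint, Mirrokni and Zadimoghaddam \cite{MZ15} obtain
$0.545-\eps$ in two rounds by sending each element to several machines. Liu
and Vondr\'ak \cite{LV19} obtain $1/2-\eps$ by filtering the data against a
common sample, in the manner of Kumar et al.~\cite{KMVV13}. Both analyses use
the fact that any selected element can take the place of any optimal element,
which fails in a matroid.

The strongest two-round guarantee for matroids that we can extract from the
literature comes from the random-order streaming work of Buchbinder, Feldman,
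Liu and Sarkar \cite[Proposition~1.3 and Corollary~1.4]{BFLS26}. Their filter
treats elements independently once a sample has been processed. It can thus be
run in parallel from a common sample, and it gives
$1/(1+\frac{e}{e-1})\approx0.387$. Their better streaming ratio of $1/1.972$
needs an additional phase that updates a solution sequentially throughout the
stream.

On the negative side, the upper bound of $1-1/e$ applies to two-round
algorithms as well \cite{NW78,MZ15}. We know of no smaller published bound for
them.

\subsection{Our Contribution}
We give a two-round algorithm, \RandSearch, with ratio $0.5075-\eps$ for every
matroid (Theorem~\ref{thm:main}). It needs neither duplication nor a common
sample. We also show that $0.515$ is unattainable (Theorem~\ref{thm:hard}).
Table~\ref{tab:results} compares these bounds with earlier ones. Since $0.515<
0.545$, the two-round ratios for matroid and cardinality constraints differ,
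although their centralized ratios are equal.

\begin{table}[h]\centering
\begin{tabular}{|l|c|c|}\hline
Source & ratio achieved & upper bound\\\hline
Main theorem of \cite{BENW15} & $0.25$, or $0.279$ using \cite{CCPV11} & \\\hline
Filter of \cite{BFLS26}, run in parallel & $0.387$ & \\\hline
\cite{NW78,MZ15} & & $0.633$\\\hline
This paper & $0.5075-\eps$ & $0.515$\\\hline
\end{tabular}
\caption{Two-round monotone submodular maximization under a matroid constraint
with polynomially many queries.}\label{tab:results}
\end{table}

As in \cite{BENW15}, we split the optimum into the elements that reach the
last machine and the elements that a first-round computation rejects. The
analysis there takes the better of two solutions, one for each part. We build
a single solution that collects value from both. The first round finds a
fractional solution $x$ that contains a substitute for the rejected part,
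whatever the other part is. The last machine must then decide which portion of
$x$ to keep and what to add to it. It guesses both and corrects the guess by
online gradient ascent.

Several ingredients come from earlier work. The first round is a non-oblivious
local search in the sense of Filmus and Ward \cite{FW14}, on several
independent sets at once as in \cite{BF24}. The Poisson extension appears in
\cite{DRY11}. Looking beyond the feasible size and bounding the overlap with
the surviving optimal elements goes back to \cite{MZ15}. Fu, Zhang and Tao
\cite{FZT26} use related comparisons and potentials for consistent
maximization under a cardinality constraint. Combining online linear
optimization with an inequality that is linear in the unknown optimum is
familiar from online submodular maximization; see, e.g., \cite{AL26}. The hard
instance follows the symmetry gap method \cite{Von13}.

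We do not close the gap between our two bounds, and we do not improve the
results of \cite{BENW15} for knapsacks, $p$-systems or non-monotone functions.
The constants hidden in our resource bounds are large.

\subsection{Preliminaries}
{\bf MapReduce Model.}
There are $n=|V|$ elements and $m$ machines. In the first round each element
is placed on a uniformly random machine, independently of the others. Each
machine sends some of its elements, and possibly a message, to a last machine.
In the second round that machine outputs a feasible subset of what it
received. A machine may query $f$ and $\I$ only on sets of elements that it
holds.

{\bf Matroid Constraints.}
We write $k$ for the rank, $P$ for the convex hull of
$\{\chr{A}:A\in\I\}$, and $\opt$ for an optimal set. We assume that
$f(\emptyset)=0$ and that there are no loops, so $f(\{u\})\le f(\opt)$ for all
$u$. We abbreviate $A\cup\{u\}$ and $A\setminus\{u\}$ to $A+u$ and $A-u$.

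{\bf Submodularity.}
For $y\in\mathbb{R}_{\ge0}^V$, let $R(y)$ contain each $u$ independently with
probability $1-e^{-y_u}$. Define $F_A(y)=\Ex f(A\cup R(y))$ and
$F=F_\emptyset$. Differentiating gives
$\partial_uF_A(y)=\Ex[f(A\cup R(y)+u)-f(A\cup R(y))]$. Properties (P1)--(P3)
follow from these formulas, monotonicity and submodularity.
\begin{itemize}
\item[(P1)] $F_A\ge F$ and $0\le\nabla F_A\le\nabla F$. Every coordinate of
$\nabla F_A(y)$ is non-increasing in $y$.
\item[(P2)] $F(y+h\chr{u})=F(y)+(1-e^{-h})\,\partial_uF(y)$ for all $h\ge-y_u$.
\item[(P3)] $F_{A\cup Q}(y)\le F_A(y)+\ip{\nabla F(y)}{\chr{Q}}$.
\item[(P4)] Given $y\in P$, one can find in polynomial time a random
independent subset of its support with expected value at least $F(y)$.
Consequently $F(ty)\le\max\{1,t\}f(\opt)$ for $t\ge0$.
\end{itemize}
For (P4), pipage rounding \cite{CCPV11} attains in expectation the multilinear
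extension at $y$, which is at least $F(y)$ because $1-e^{-y_u}\le y_u$. The
consequence holds because $t\mapsto F(ty)$ is non-decreasing, concave and zero
at $0$. We also use the following standard lemma.

\begin{lemma}\label{lem:subset}
If a random set $O\subseteq\opt$ contains each element of $\opt$ with
probability at least $1-\eps$, then $\Ex f(O)\ge(1-\eps)f(\opt)$.
\end{lemma}
\begin{proof}
Order $\opt$ and let $d_o\ge0$ be the marginal value of $o$ with respect to its
predecessors. Then $\sum_{o\in\opt}d_o=f(\opt)$, and
$f(O)\ge\sum_{o\in O}d_o$ by submodularity. Take expectations.
\end{proof}

In the next two sections we assume that expectations and projections are
computed exactly. Appendix~\ref{app:sampling} removes this assumption.

\section{The Local Search Algorithm}
We begin with the procedure used in the first round. Fix the constants
\[
\rho=0.5075,\quad \eta=0.007,\quad c=\rho+\eta=0.5145,\quad r=0.7226,\quad
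s=1-r=0.2774,\quad T=22/7.
\]
Since $(1-c)+\eta T=\rho$, the function
$\big((1-c)\chr{[0,1]}+\eta\chr{[0,T]}\big)/\rho$ is a probability density.
Let $\tau_0$ have this density and let $\tau=\max\{\tau_0,0.01\}$. We have
$e^{-r}=0.48548\ldots$ and
\[
\rho\,\Ex\tau=\frac{1-c}{2}+\frac{\eta T^2}{2}+\frac{(1-\rho)(0.01)^2}{2}
=0.27734\ldots .
\]
Therefore
\begin{equation}\label{eq:constants}
c\le1-e^{-r},\qquad \rho\,\Ex\tau\le s,\qquad s+\eta T\le c.
\end{equation}
The search is guided by the potential
\[
\Phi(x)=\Ex_\tau[F(\tau x)/\tau],\qquad\text{with gradient}\qquad
\nabla\Phi(x)=\Ex_\tau[\nabla F(\tau x)].
\]
By (P4), $0\le\Phi(x)\le100f(\opt)$ for $x\in P$.

Fix $\eps\in(0,1)$, and let $\ell=\lceil8/\eps\rceil$ and
$D=\lceil100k\ell/\eps\rceil$. A \emph{state} is a list of independent sets
$B_1,\dots,B_\ell$, which may overlap. It represents the point
$x=\frac1\ell\sum_j\chr{B_j}\in P$. A \emph{move of $u$} replaces one set
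$B_j\not\ni u$ by $B_j+u$, or by $B_j+u-b$ with $b\in B_j$, provided that the
new set is independent. Its \emph{gain} is the resulting change in $\Phi$. The
\emph{null move} changes nothing. Ties are broken by a fixed order on all
moves, with the null move first.

\begin{algorithm}[h]
\caption{The local search algorithm $\Search(G)$}
\begin{algorithmic}
\STATE $B_1,\dots,B_\ell\gets\emptyset$
\FOR{$D$ steps}
\STATE Perform the move of largest gain among the null move and the moves of
elements of $G$
\ENDFOR
\STATE Let $\Rel(G)$ be the set of elements that were inserted at some step
\STATE \textbf{return} $\Rel(G)$ and the state at the start of the first step
of smallest gain
\end{algorithmic}
\end{algorithm}

Clearly $|\Rel(G)|\le D$. We say that $u$ \emph{passes} $G$ if
$u\in\Rel(G+u)$. This depends only on $u$ and $G-u$. The next lemma plays the
role of the consistency property of greedy in \cite[Lemma~2]{BENW15}.

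\begin{lemma}\label{lem:rejected}
If $u$ does not pass $G$, then $u$ lies in no set of the state returned by
$\Search(G)$, and every move of $u$ from that state has gain at most
$\Delta=100f(\opt)/D$.
\end{lemma}
\begin{proof}
The run on $G+u$ never inserts $u$. By induction on the steps, it performs the
same moves as the run on $G$. So at each step, no move of $u$ has larger gain
than the move performed. The $D$ gains sum to at most $100f(\opt)$, so the
smallest is at most $\Delta$.
\end{proof}

Rejected elements can therefore be replaced by part of the returned solution,
without conflicting with the rest of a feasible set.

\begin{lemma}\label{lem:exchange}
Let $x$ represent the state returned by $\Search(G)$ and let
$w=\nabla\Phi(x)$. Let $A$ and $Q$ be disjoint sets such that $A\cup Q\in\I$
and no element of $Q$ passes $G$. Then there is a vector $z^*$ with
\[
0\le z^*\le x,\qquad z^*+\chr{A}\in P,\qquad
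\ip{w}{z^*}\ge(1-\eps)\ip{w}{\chr{Q}}-\eps f(\opt).
\]
\end{lemma}
\begin{proof}
Fix $j$ and $o\in Q$, and put $\tilde w_o=(1-\eps)w_o-\ell\Delta$. Suppose
that $B_j+o-b$ is independent, and let $x'=x+(\chr{o}-\chr{b})/\ell$. Removing
$b$ and then adding $o$, we get from (P2) and (P1) that for $0<t\le T<4$,
\begin{align*}
F(tx')-F(tx)&\ge(1-e^{-t/\ell})\,\partial_oF(tx)-(e^{t/\ell}-1)\,\partial_bF(tx)\\
&\ge\frac t\ell\left(e^{-4/\ell}\partial_oF(tx)-e^{4/\ell}\partial_bF(tx)\right).
\end{align*}
Divide by $t$ and average over $t=\tau$. By Lemma~\ref{lem:rejected},
$\ell\Delta\ge e^{-4/\ell}w_o-e^{4/\ell}w_b$, and so $w_b\ge\tilde w_o$. If
$B_j+o$ is independent, the same calculation without $b$ gives
$\tilde w_o\le0$.

For $\theta>0$, let $B^\theta=\{b\in B_j:w_b\ge\theta\}$ and
$Q^\theta=\{o\in Q:\tilde w_o\ge\theta\}$. For each $o\in Q^\theta$, the set
$B_j+o$ contains a circuit, and all other elements of this circuit lie in
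$B^\theta$. Thus $B^\theta$ spans $Q^\theta$, and
\[ \mathrm{rank}(A\cup B^\theta)\ge|A|+|Q^\theta|. \]
Scan $B_j\setminus A$ in non-increasing order of $w$, adding an element to a
set $Z_j$ whenever $A\cup Z_j$ stays independent. Then
$|Z_j\cap B^\theta|=\mathrm{rank}(A\cup B^\theta)-|A|\ge|Q^\theta|$.
Integrating over $\theta>0$ gives
\[
\ip{w}{\chr{Z_j}}\ge\sum_{o\in Q}\tilde w_o\ge(1-\eps)\ip{w}{\chr{Q}}-k\ell\Delta .
\]
Since $k\ell\Delta\le\eps f(\opt)$, the vector
$z^*=\frac1\ell\sum_j\chr{Z_j}$ has the required properties.
\end{proof}

\section{A Randomized, Distributed Algorithm for Matroid Constraints}

\textbf{Algorithm.}
\RandSearch{} is shown in Algorithm~\ref{alg:main}. In the first round, each
machine splits its elements into $L=\lceil1/\eps\rceil$ random groups and sends
every element that passes at least one of them. Machine~1 also sends the point
$x$ computed from its first group $G^*$. Let $S$ be the set of all elements
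sent. The support of $x$ lies in $\Rel(G^*)\subseteq S$.

The second round works with vectors indexed by $S$, and with the polytope
\[ \K=\{(z,y):0\le z\le x,\ y\ge0,\ z+y\in P\}. \]
One should think of $z$ as a guess for the vector $z^*$ of
Lemma~\ref{lem:exchange}, and of $y$ as a guess for $\chr{\opt\cap S}$. With
$w=\nabla\Phi(x)$, each guess determines a candidate solution $p$ and an update
direction $g$:
\[
p(z,y)=sx+r(z+y),\qquad
g(z,y)=\Big(\rho w,\ \int_0^re^{\theta-r}\,\nabla F(sx+rz+\theta y)\,d\theta\Big).
\]
Since $s+r=1$, we have $p(z,y)\in P$. Every coordinate of $g$ lies in $[0,M]$,
where $M=\max_{u\in S}f(\{u\})$. (If $S=\emptyset$ or $M=0$, then $g=0$ and we
use the single iterate $q_1=0$ below.)

\begin{algorithm}[h]
\caption{The distributed algorithm \RandSearch}\label{alg:main}
\begin{algorithmic}
\STATE Partition $V$ at random into $V_1,\dots,V_m$
\FOR{each machine $i$ in parallel}
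\STATE Put each element of $V_i$ independently into one of $L$ groups,
uniformly at random
\STATE Send $S_i=\{u\in V_i:u\text{ passes some group of machine }i\}$
\ENDFOR
\STATE Machine 1 also sends the point $x$ returned by $\Search(G^*)$
\STATE On the last machine, set $S=\bigcup_iS_i$,
$N=\lceil2k|S|/\eps^2\rceil$, $\alpha=\eps/(2|S|M)$ and $q_1=0\in\K$
\FOR{$t=1,\dots,N$}
\STATE Let $q_{t+1}$ be the Euclidean projection of $q_t+\alpha g(q_t)$ onto $\K$
\ENDFOR
\STATE \textbf{return} the rounding (P4) of $p(q_t)$, for a uniformly random
$t\in\{1,\dots,N\}$
\end{algorithmic}
\end{algorithm}

\textbf{Analysis.}
Define the random sets
\[
A=\opt\cap S,\qquad Q=\{o\in\opt\setminus S:o\text{ does not pass }G^*\}.
\]
Our first lemma shows that these two sets account for almost all of the
optimum, and that little is sent.

\begin{lemma}\label{lem:first-round}
$\Ex f(A\cup Q)\ge(1-\eps)f(\opt)$, and $\Ex|S_i|\le L^2D$ for each machine $i$.
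\end{lemma}
\begin{proof}
Every element lies in one of the $mL$ groups, chosen uniformly and
independently. Fix an element $u$, and let $\chi_G$ indicate that $u$ passes
the group $G$. Since $\chi_G$ depends only on $G-u$, these $mL$ indicators are
exchangeable, and they are jointly independent of the group containing $u$.

An element $u\in\opt$ is outside $A\cup Q$ exactly when it passes $G^*$ but
passes none of the groups on its own machine. This is impossible if $u$ is on
machine~1. If $u$ is on another machine, consider $G^*$ together with the $L$
groups of that machine. The $L+1$ events that a given one of these groups is
the only one passed are disjoint and equally likely. Hence
$\Pr[u\notin A\cup Q]\le1/(L+1)\le\eps$, and Lemma~\ref{lem:subset} gives the
first claim.

For a group $G$ of machine $i$, independence gives
\[
\Pr[u\in V_i,\ \chi_G=1]=L\cdot\Pr[u\in G,\ \chi_G=1]=L\cdot\Pr[u\in\Rel(G)].
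\]
The sum over $u$ is at most $LD$. Summing over the $L$ groups gives the second
claim.
\end{proof}

We now condition on the first round and write $U=F_A$. The next lemma is the
reason for our choice of $\tau$. It holds for every $z\le x$, so we may apply
it to the guesses as well as to $z^*$.

\begin{lemma}\label{lem:key}
Let $0\le z\le x$ and $\hat x=sx+rz$. Then
\[ c\,U(\hat x)+(1-c)F(\hat x)\ \ge\ \rho\big(\Ex_\tau U(\tau x)+\ip{w}{z}\big). \]
\end{lemma}
\begin{proof}
Let $v=U(0)$ and define
\[
a(t)=\ip{\nabla U(tx)}{x-z},\qquad b(t)=\ip{\nabla U(tx)}{z},\qquad
\bar b(t)=\ip{\nabla F(tx)}{z}.
\]
By (P1), these functions are non-negative and non-increasing.

We first bound the left side. Go from $0$ to $sx$ along $x$, and then to
$\hat x$ along $z$. On the second segment, $sx+\theta z\le(s+\theta)x$. Using
(P1),
\[
U(\hat x)\ge v+\int_0^sa+\int_0^1b,\qquad F(\hat x)\ge\int_0^sa+\int_0^1\bar b .
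\]
Thus the left side is at least
\begin{equation}\label{eq:left}
cv+\int_0^sa+c\int_0^1b+(1-c)\int_0^1\bar b .
\end{equation}

For the right side, let $\pi(t)=\rho\Pr[\tau>t]$. Since $\tau_0\le\tau\le T$,
\begin{align}
\rho\,\Ex U(\tau x)&=\rho v+\int_0^T\pi\cdot(a+b),\label{eq:r1}\\
\rho\ip{w}{z}=\rho\,\Ex\bar b(\tau)\le\rho\,\Ex\bar b(\tau_0)
&=(1-c)\int_0^1\bar b+\eta\int_0^T\bar b.\label{eq:r2}
\end{align}
Moreover, by (P1) and $z\le x$,
\begin{equation}\label{eq:r3}
0\le U(Tx)-F(Tx)=v-\int_0^T\ip{\nabla F(tx)-\nabla U(tx)}{x}\,dt
\le v-\int_0^T(\bar b-b).
\end{equation}
Add \eqref{eq:r1}, \eqref{eq:r2} and $\eta$ times \eqref{eq:r3}. Since
$\rho+\eta=c$, the right side of the lemma is at most
\begin{equation}\label{eq:right}
cv+\int_0^T\pi a+\int_0^T(\pi+\eta)b+(1-c)\int_0^1\bar b .
\end{equation}
A weight function with bounded height and bounded total mass has the largest
integral against a non-negative, non-increasing function when its mass lies as
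far left as possible. By \eqref{eq:constants}, $\pi$ has height at most $1$
and mass $\rho\,\Ex\tau\le s$, so $\int_0^T\pi a\le\int_0^sa$. Similarly,
$\pi+\eta$ has height at most $c$ and mass at most $s+\eta T\le c$ on $[0,T]$,
so $\int_0^T(\pi+\eta)b\le c\int_0^1b$. Hence \eqref{eq:right} is at most
\eqref{eq:left}.
\end{proof}

\begin{lemma}\label{lem:second-round}
$\displaystyle\frac1N\sum_{t=1}^NF(p(q_t))\ge\rho(1-\eps)f(A\cup Q)-(1+\rho)\eps f(\opt)$.
\end{lemma}
\begin{proof}
Let $z^*$ be given by Lemma~\ref{lem:exchange} for $G^*$, $A$ and $Q$. Since
$A\subseteq S$, the point $q^*=(z^*,\chr{A})$ lies in $\K$. By monotonicity and
(P3), $f(A\cup Q)\le\Ex U(\tau x)+\ip{w}{\chr{Q}}$. Therefore
\begin{equation}\label{eq:target}
\Ex U(\tau x)+\ip{w}{z^*}\ge(1-\eps)f(A\cup Q)-\eps f(\opt).
\end{equation}

Consider any $q=(z,y)\in\K$. Put $\hat x=sx+rz$ and
$x_\theta=\hat x+\theta y$, so that $x_r=p(q)$. By (P3),
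$F(x_\theta)+\ip{\nabla F(x_\theta)}{\chr{A}}\ge U(x_\theta)\ge U(\hat x)$. It
follows that
\[
\frac{d}{d\theta}\Big[e^{\theta-r}F(x_\theta)\Big]
\ge e^{\theta-r}\Big(U(\hat x)+\ip{\nabla F(x_\theta)}{y-\chr{A}}\Big).
\]
Let $g_2$ be the second component of $g(q)$. Integrating over $[0,r]$,
\begin{align*}
F(p(q))&\ge e^{-r}F(\hat x)+(1-e^{-r})U(\hat x)+\ip{g_2}{y-\chr{A}}\\
&\ge(1-c)F(\hat x)+c\,U(\hat x)+\ip{g_2}{y-\chr{A}}
&&\text{(by \eqref{eq:constants} and $U\ge F$)}\\
&\ge\rho\big(\Ex U(\tau x)+\ip{w}{z}\big)+\ip{g_2}{y-\chr{A}}
&&\text{(by Lemma~\ref{lem:key})}\\
&=\rho\big(\Ex U(\tau x)+\ip{w}{z^*}\big)-\ip{g(q)}{q^*-q}.
\end{align*}

It remains to bound the average of the last term, which we do as in
\cite{Zin03}. The term is zero if $g=0$. Otherwise, since projection onto $\K$
does not increase the distance to $q^*$,
\[
\|q_{t+1}-q^*\|^2\le\|q_t-q^*\|^2-2\alpha\ip{g(q_t)}{q^*-q_t}+\alpha^2\|g(q_t)\|^2 .
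\]
We have $\|q_1-q^*\|^2\le k$ and $\|g(q_t)\|^2\le2|S|M^2$. Summing over $t$,
\[
\frac1N\sum_{t=1}^N\ip{g(q_t)}{q^*-q_t}\le\frac{k}{2\alpha N}+\alpha|S|M^2
\le\eps M\le\eps f(\opt).
\]
Together with \eqref{eq:target}, this proves the lemma.
\end{proof}

The main theorem follows from Lemmas~\ref{lem:first-round} and
\ref{lem:second-round}.

\begin{theorem}\label{thm:main}
For every $\eps>0$ and every number of machines, monotone submodular
maximization under a matroid constraint of rank $k$ has a two-round algorithm
on a random partition with expected value at least $(0.5075-\eps)f(\opt)$.
Each machine runs in time polynomial in $n$ and $1/\eps$, and sends
$O(k/\eps^4)$ elements in expectation.
\end{theorem}
\begin{proof}
By (P4) and the two lemmas, the expected value of \RandSearch{} is at least
\[
\big(\rho(1-\eps)^2-(1+\rho)\eps\big)f(\opt)\ge(\rho-3\eps)f(\opt).
\]
Each machine sends at most $L^2D=O(k/\eps^4)$ elements in expectation, and $x$
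is described by $\ell$ lists of at most $k$ elements.
Appendix~\ref{app:sampling} gives a polynomial-time implementation that loses
a further $O(\eps)f(\opt)$. Rescaling $\eps$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:memory}
The ratio $0.5075-\eps$ can be achieved with the last machine always receiving
$O(mk/\eps^5)$ elements. For fixed $\eps$ and $m=\lceil\sqrt{n/k}\,\rceil$,
every machine holds $O(\sqrt{nk})$ elements in expectation.
\end{corollary}
\begin{proof}
Let each machine send nothing if $|S_i|>L^2D/\eps$, and modify the rest of the
analysis as follows. If machine~1 sends nothing, return $\emptyset$; by
Markov's inequality this has probability at most $\eps$. Now fix $u\in\opt$
and condition on $u\in V_i$. Whether another element passes a group can depend
on the presence of $u$, but the proof of Lemma~\ref{lem:first-round} applies
unchanged to the remaining elements once the group of $u$ is fixed. It gives
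$\Ex[\,|S_i|\mid u\in V_i]\le L^2D+1$. So the probability that $u$ is lost
because its machine sends nothing is at most $2\eps$. The total additional
loss is $O(\eps)f(\opt)$.
\end{proof}

\appendix
\section{Implementation in Polynomial Time}\label{app:sampling}
Let $\xi=\eps/(k\ell)$. The value $\Phi(x)$ of a state is the expectation of
$f(R(\tau x))/\tau$, which lies in $[0,100k\ell f(\opt)]$. Each coordinate of
$g$ is the expectation of a variable in $[0,M]$ that we can sample. By
Hoeffding's inequality, polynomially many samples estimate any gain, or any
coordinate of $g$, to within $\xi f(\opt)$, with any desired inverse-polynomial
failure probability.

{\bf First round.}
Give each group its own table, holding an independent estimate of the gain for
every triple (step, state, move). The null move has gain exactly $0$. All runs
associated with the group use this table in place of the true gains, and
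entries are generated only when needed. The runs on $G$ and $G+u$ agree until
$u$ is first inserted. One run on $G$ therefore tests all elements of the
machine: at each step, compare their moves with the move performed.

Once the tables are fixed, passing is deterministic and depends only on $u$ and
$G-u$. The tables are independent and identically distributed, so the proof of
Lemma~\ref{lem:first-round} is unchanged. With probability at least $1-\eps$,
all entries for moves of elements of $G^*\cup\opt$ along the run on $G^*$ are
accurate to within $\xi f(\opt)$. In that case the estimated gains of the $D$
steps sum to at most $(100+D\xi)f(\opt)$. So Lemma~\ref{lem:rejected} holds for
$u\in\opt$ with $\Delta+2\xi f(\opt)$ in place of $\Delta$. This costs an
additional $2\eps f(\opt)$ in Lemma~\ref{lem:exchange}.

{\bf Second round.}
The regret bound in Lemma~\ref{lem:second-round} holds for the estimated
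directions, whose coordinates still lie in $[0,M]$. With probability at least
$1-\eps$ they are all accurate. Since $\|q^*-q_t\|_1\le2k$, returning to the
true directions then costs at most $2k\xi f(\opt)\le2\eps f(\opt)$.

Finally, $P$, and hence $\K$, has a polynomial-time separation oracle
\cite{Cun84}. The ellipsoid method \cite{GLS88} therefore finds in polynomial
time a point of $\K$ within distance $\eps/(N\sqrt k)$ of each projection. This
adds $O(\eps)$ in total to the squared distances in
Lemma~\ref{lem:second-round}, and so adds $O(\eps M)$ to the average regret.

\section{A Nearly Tight Example for Two-Round Algorithms}\label{app:hard}
The upper bound holds in a more generous model. The machines know the matroid,
share random bits, have unlimited time, and may send arbitrary messages. As
before, a machine queries $f$ only on elements it holds, and the output consists
of elements sent to the last machine. Call such an algorithm
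\emph{$\gamma$-bounded} if:
\begin{enumerate}
\item[(i)] each element is placed on a random set of first-round machines,
independently of the other elements and of $f$, and any given machine receives
any given element with probability at most $\gamma$;
\item[(ii)] it uses at most $e^{\gamma k}$ machines and at most $e^{\gamma k}$
value queries in total;
\item[(iii)] at most $\gamma n$ elements reach the last machine.
\end{enumerate}
We may assume that these limits are enforced whatever the oracle answers. For
fixed $\gamma$ and $\eps$, the algorithms of Corollary~\ref{cor:memory} and of
\cite{MZ15} are $\gamma$-bounded once $m$, $n/(mk)$ and $k/\log n$ are large
enough.

\begin{theorem}\label{thm:hard}
There is a constant $\gamma>0$ such that, for every sufficiently large multiple
$k$ of $14$ and every integer $N\ge1/\gamma$, there is a partition matroid of
rank $k$ on $\Theta(kN)$ elements with the following property. Every
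$\gamma$-bounded algorithm has expected value less than $0.515f(\opt)$ on some
monotone submodular function $f$.
\end{theorem}

Informally, the objective measures two regions. In a hidden set $J$ of parts,
the optimum uses rare elements that cover the first region. In the other parts
it uses common elements that cover the second. Ordinary common elements do the
opposite: those outside $J$ cover the first region, and those in $J$ cover the
second. A first-round machine sees too few rare elements to learn $J$, so it
cannot identify the optimal common elements. The last machine can then cover
the second region only by giving up rare elements.

{\bf Parameters.}
Let $\lambda=5/14$ and $\mu=\lambda/(1-\lambda)=5/9$. Fix a small
$\delta\in(0,1/4]$, and let $\Lambda=1/\delta$,
$\kappa=\lceil10(\Lambda+1)/\delta\rceil+1$ and $\theta=1-1/\kappa$. The
constant $\gamma\le1/\kappa$ will be sufficiently small in terms of $\delta$.
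Constants in $\Omega(\cdot)$ depend only on $\delta$.

{\bf A function of four variables.}
Define
\[
W(y_1,y_2)=\min_{|h|\le\delta}\Big\{(1-\lambda)e^{-y_1+\lambda h}
+\lambda e^{-y_2-(1-\lambda)h}\Big\}.
\]
The minimizer $h^*$ is the point of $[-\delta,\delta]$ nearest to $y_1-y_2$.
Hence
\begin{align}
W(y_1,y_2)&=e^{-(1-\lambda)y_1-\lambda y_2}\quad\text{if }|y_1-y_2|\le\delta,
\label{eq:flat}\\
W(y_1,y_2)&\ge e^{-\delta}\big((1-\lambda)e^{-y_1}+\lambda e^{-y_2}\big)
\quad\text{always.}\label{eq:Wlower}
\end{align}
For $y_1,y_2\in[0,\infty]$ let
$\Psi(y_1,y_2)=1-W(\min\{y_1,\Lambda\},\min\{y_2,\Lambda\})\in[0,1]$. For
$p_1,p_2\in[0,1]$, let
\[ H(y_1,y_2,p_1,p_2)=\Ex\,\Psi(Y_1,Y_2), \]
where $Y_1,Y_2$ are independent, $Y_j=\infty$ with probability
$e^{-2\delta}\max\{p_j-\delta,0\}$, and $Y_j=y_j+\min\{p_j,\delta\}$ otherwise.

\begin{lemma}\label{lem:H}
The right partial derivatives of $H$ are non-negative and non-increasing in all
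four variables.
\end{lemma}
\begin{proof}
All derivatives below are right derivatives. We have
$-\partial_1W=(1-\lambda)e^{-y_1+\lambda h^*}$ and
$-\partial_2W=\lambda e^{-y_2-(1-\lambda)h^*}$. Since $h^*$ is a
non-decreasing, $1$-Lipschitz function of $y_1-y_2$, both expressions are
non-increasing in $y_1$ and $y_2$. So $\partial_1\Psi$ and $\partial_2\Psi$ are
non-negative and non-increasing. For $y_1<\Lambda$, the derivative
$\partial_1\Psi$ is within a factor $e^{\delta}$ of $(1-\lambda)e^{-y_1}$, and
for $y_1\ge\Lambda$ it is zero. Thus
\begin{equation}\label{eq:tail}
\Psi(\infty,y_2)-\Psi(y_1,y_2)=\int_{y_1}^\infty\partial_1\Psi(t,y_2)\,dt
\le e^{2\delta}\,\partial_1\Psi(y_1,y_2).
\end{equation}
Each $Y_j$ is stochastically non-decreasing in $y_j$ and $p_j$. This proves the
claim for $\partial H/\partial y_1=\Ex\,\partial_1\Psi(Y_1,Y_2)$. Next,
\[
\frac{\partial H}{\partial p_1}=\begin{cases}
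\Ex\,\partial_1\Psi(y_1+p_1,Y_2)&\text{if }p_1<\delta,\\[2pt]
e^{-2\delta}\,\Ex\int_{y_1+\delta}^\infty\partial_1\Psi(t,Y_2)\,dt&\text{if }p_1\ge\delta.
\end{cases}
\]
Both expressions are non-negative and non-increasing in all variables, and by
\eqref{eq:tail} the second is at most the first. The same argument applies to
$y_2$ and $p_2$.
\end{proof}

{\bf The instance.}
There are $k$ parts, each of capacity one. Part $i$ consists of a set $C_i$ of
$N$ \emph{common} elements and a set $C_i'$ of $\kappa$ \emph{rare} elements.
Choose, uniformly and independently, a set $J$ of $\lambda k$ parts and
\emph{planted} elements $o_i\in C_i$ and $o_i'\in C_i'$ for every $i$.

For a set $X$, let $d_i=|X\cap(C_i-o_i)|$ and
\[
t_i=\kappa\big(1-\theta^{|X\cap C_i|}\big),\qquad
b_i=(\kappa-1)(1-\theta^{d_i}),\qquad
u_i=1-\theta^{d_i}\cdot\mathbf 1[o_i\notin X].
\]
These are monotone submodular functions of $X$. Checking the cases
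$o_i\in X$ and $o_i\notin X$, and using $\kappa\theta=\kappa-1$, gives
\begin{equation}\label{eq:split}
t_i=b_i+u_i,\qquad u_i\le\mathbf 1[o_i\in X]+b_i/(\kappa-1).
\end{equation}
Let $a$ be the average of $t_i$ over $i\in J$. Let $b$ and $p_2$ be the
averages of $b_i$ and $u_i$ over $i\notin J$. Let $p_1$, $q$ and $\bar q$ be,
after division by $\lambda k$, the numbers of rare elements of $X$ that are
planted in parts of $J$, unplanted in parts of $J$, and in parts outside $J$,
respectively. Define
\[
f(X)=\min\Big\{H\big(\mu b+q+\min\{\bar q,\delta\},\ \mu a,\ p_1,\ p_2\big),\
1-e^{-\Lambda/4}\Big\}.
\]

Each argument of $H$ is monotone and submodular in $X$. When an element is
added to a larger set, the vector of arguments thus starts from a larger point
and increases by less. By Lemma~\ref{lem:H}, $H$ then increases by less. So the
composition is monotone and submodular, and truncation at a constant preserves
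both properties. Also $0\le f\le1$.

The set $\{o_i':i\in J\}\cup\{o_i:i\notin J\}$ is independent and has
$p_1=p_2=1$. Since $\Psi(\infty,\infty)=1-e^{-\Lambda}$,
\begin{equation}\label{eq:opt}
f(\opt)\ge\min\big\{e^{-4\delta}(1-\delta)^2(1-e^{-\Lambda}),\ 1-e^{-\Lambda/4}\big\}
=1-O(\delta).
\end{equation}

{\bf What the machines see.}
Let $\bar t=\frac1k\sum_it_i$ and $\hat q=p_1+q+\bar q$. Both are determined by
$X$ alone, and hence so is
\[
f_0(X)=\min\big\{1-e^{-\mu\bar t-(1-\lambda)\hat q},\ 1-e^{-\Lambda/4}\big\}.
\]

\begin{lemma}\label{lem:hide1}
Suppose that $|a-\bar t|\le\delta/10$, that $\hat q\le\delta/10$, and that $X$
contains at most $(1-\lambda)\delta k/10$ of the elements $o_i$. Then
$f(X)=f_0(X)$.
\end{lemma}
\begin{proof}
By \eqref{eq:split}, $\bar t=\lambda a+(1-\lambda)(b+p_2)$. Hence also
$|b+p_2-\bar t|\le\delta/10$.

If $\bar t>\Lambda$, then $a,b\ge\Lambda-2$. So $\mu a$, $\mu b$ and
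$\mu\bar t$ are at least $\Lambda/4$, and both functions equal
$1-e^{-\Lambda/4}$.

If $\bar t\le\Lambda$, then $a,b\le\Lambda+1$, and \eqref{eq:split} gives
$p_2\le\delta/10+(\Lambda+1)/(\kappa-1)\le\delta/5$. Thus $Y_1=\mu b+\hat q$
and $Y_2=\mu a+p_2$ with certainty. Both are at most
$\mu(\Lambda+1)+1\le\Lambda$, and
\[ |Y_1-Y_2|\le\mu|b+p_2-a|+\hat q+(1+\mu)p_2\le\delta. \]
Since $\lambda=(1-\lambda)\mu$, we have
$(1-\lambda)Y_1+\lambda Y_2=\mu\bar t+(1-\lambda)\hat q$. Now apply
\eqref{eq:flat}.
\end{proof}

Let $f_1(X)$ be defined like $f(X)$, with $(q,p_1)$ replaced by $(q+p_1,0)$.
This function does not depend on the elements $o_i'$.

\begin{lemma}\label{lem:hide2}
Fix $J$, the elements $o_i$, and a set $X$. Then $f(X)=f_1(X)$ with probability
$1-e^{-\Omega(k)}$ over the choice of the elements $o_i'$.
\end{lemma}
\begin{proof}
The sum $q+p_1$ is fixed. If it exceeds $\Lambda+1$, then $q>\Lambda$, so
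$Y_1\ge\Lambda$ for both functions and they agree. Otherwise $p_1$ is an
average of $\lambda k$ independent indicators, with
$\Ex p_1=(q+p_1)/\kappa\le\delta/10$. By Hoeffding's inequality,
$p_1\le\delta$ with probability $1-e^{-\Omega(k)}$. In that case $Y_1$ is the
same for both functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Consider the \emph{ideal run}, in which first-round queries are answered by
$f_0$ and second-round queries by $f_1$. Treat the output as one more
second-round query. In this run, the first-round queries and the set $S$ of
elements sent are independent of $J$ and of all planted elements. The
second-round queries are independent of the elements $o_i'$.

By (i), a first-round machine holds in expectation at most $\gamma\kappa k$
rare elements and at most $\gamma k$ of the elements $o_i$. For small $\gamma$,
Hoeffding's inequality shows that, with probability $1-e^{-\Omega(k)}$, all
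subsets of its elements satisfy the last two hypotheses of
Lemma~\ref{lem:hide1}. For a fixed query, $a$ is the mean of a random sample of
$\lambda k$ of the numbers $t_i\in[0,\kappa]$. So the first hypothesis holds
with probability $1-e^{-\Omega(k)}$, by Hoeffding's inequality for sampling
without replacement. Apply Lemmas~\ref{lem:hide1} and \ref{lem:hide2}, and take
a union bound using (ii). For small $\gamma$, with probability $1-o(1)$ every
answer in the ideal run agrees with $f$. On that event the real run equals the
ideal run.

It remains to bound $f_1(X)$ for the output $X\subseteq S$ of the ideal run. By
(iii), $S$ contains at most $\gamma n/N\le2\gamma k$ of the elements $o_i$ in
expectation. Since $X$ has at most one element per part,
$b_i/(\kappa-1)\le1/\kappa\le\delta/2$. By \eqref{eq:split} and Markov's
inequality, for small $\gamma$ we have $p_2\le\delta$ with probability at least
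$1-\delta$.

Suppose that $p_2\le\delta$. Let $\phi=q+p_1$ be the fraction of parts in $J$
in which $X$ uses a rare element. Then $a\le1-\phi$ and $b\le1$. In the
definition of $f_1(X)$ we therefore have $Y_1\le\mu+\phi+\delta$ and
$Y_2\le\mu(1-\phi)+\delta$. By \eqref{eq:Wlower},
\[
1-f_1(X)\ge e^{-2\delta-\mu}\big((1-\lambda)e^{-\phi}+\lambda e^{\mu\phi}\big).
\]
The weighted AM--GM inequality and $\lambda=(1-\lambda)\mu$ give
\[
(1-\lambda)e^{-\phi}+\lambda e^{\mu\phi}
=\lambda\cdot\frac{e^{-\phi}}{\mu}+(1-\lambda)\cdot\mu e^{\mu\phi}
\ge\mu^{1-2\lambda}=\mu^{2/7}.
\]
So the expected value of the algorithm is at most
$1-e^{-5/9}(5/9)^{2/7}+O(\delta)+o(1)$, where
\[ 1-e^{-5/9}(5/9)^{2/7}=0.51494\ldots . \]
By \eqref{eq:opt}, for small $\delta$ and large $k$ the expected ratio is below
$0.515$ on average over the instances, and hence on one of them.
\end{proof}

\begin{thebibliography}{99}
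\bibitem{AL26} V.~Aggarwal and Y.~Lu. Online non-monotone DR-submodular
maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026.
\bibitem{BENW15} R.~Barbosa, A.~Ene, H.~L. Nguyen, and J.~Ward. The power of
randomization: Distributed submodular maximization on massive datasets.
\emph{ICML}, 2015. arXiv:1502.02606.
\bibitem{BENW16} R.~Barbosa, A.~Ene, H.~L. Nguyen, and J.~Ward. A new framework
for distributed submodular maximization. \emph{FOCS}, 2016.
\bibitem{BF24} N.~Buchbinder and M.~Feldman. Deterministic algorithm and faster
algorithm for submodular maximization subject to a matroid constraint.
\emph{FOCS}, 2024.
\bibitem{BFLS26} N.~Buchbinder, M.~Feldman, S.~Liu, and S.~Sarkar.
Semi-streaming algorithms for submodular maximization under random arrival
order. arXiv:2605.14296, 2026.
\bibitem{CCPV11} G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
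\emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem{Cun84} W.~H. Cunningham. Testing membership in matroid polyhedra.
\emph{J. Combin. Theory Ser. B}, 36(2), 1984.
\bibitem{DRY11} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization
to randomized mechanisms: Toward optimal combinatorial auctions. \emph{STOC}, 2011.
\bibitem{FW14} Y.~Filmus and J.~Ward. Monotone submodular maximization over a
matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 43(2), 2014.
\bibitem{FZT26} S.~Fu, Q.~Zhang, and D.~Tao. A sharp barrier of consistent
submodular maximization: Any improvement over $2-\sqrt2$ entails exponential
queries or linear recourse. arXiv:2609.09986, 2026.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{KMVV13} R.~Kumar, B.~Moseley, S.~Vassilvitskii, and A.~Vattani. Fast
greedy algorithms in MapReduce and streaming. \emph{SPAA}, 2013.
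\bibitem{LV19} P.~Liu and J.~Vondr\'ak. Submodular optimization in the
MapReduce model. \emph{SOSA}, 2019.
\bibitem{MZ15} V.~Mirrokni and M.~Zadimoghaddam. Randomized composable
core-sets for distributed submodular maximization. \emph{STOC}, 2015.
\bibitem{MKSK13} B.~Mirzasoleiman, A.~Karbasi, R.~Sarkar, and A.~Krause.
Distributed submodular maximization: Identifying representative elements in
massive data. \emph{NIPS}, 2013.
\bibitem{NW78} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for
approximating the maximum of a submodular set function. \emph{Math. Oper.
Res.}, 3(3), 1978.
\bibitem{Von13} J.~Vondr\'ak. Symmetry and approximability of submodular
maximization problems. \emph{SIAM J. Comput.}, 42(1), 2013.
\bibitem{Zin03} M.~Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
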